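# Probabilistic Satisfaction of Temporal Logic Constraints at Every Slip Rate Below One Half via Anchored Retries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning under temporal logic constraints often relies on a fallback policy that follows shortest paths in the product of a workspace and an automaton. Suppose that a move slips with probability at most $\epsilon$, and that a slip adds at most $\delta_{max}$ to the distance to acceptance. The known closed-form guarantee for this policy collapses when $\epsilon>1/(1+\delta_{max})$. We ask whether this barrier belongs to the task or to the policy. In undirected workspaces, we show that it belongs to the policy. Shortest paths can indeed fail, but a policy that returns to an anchor after a slip meets a linear deadline for every $\epsilon<1/2$, every automaton, and every finite $\delta_{max}$. The threshold $1/2$ is optimal. We also prove that it is PSPACE-complete to decide whether one value of $\delta_{max}$ serves all workspaces. When none does, $\delta_{max}$ can grow as slowly as any fixed level of the inverse Ackermann hierarchy.

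## 1 Introduction

A robot that learns by trial and error may have to complete a mission in every episode, including the first. Bounded temporal logics express such missions and translate into finite automata. A guarantee for the first episode must then come from coarse prior knowledge, such as the map and a bound $\epsilon$ on the probability that a move goes wrong.

Aksaray et al. (2021) obtain such a guarantee for the shortest-path policy $\pi^\epsilon_{GO}$, assuming that no transition increases the distance to acceptance by more than one. Lin et al. (2024) allow an increase of $\delta_{max}$, derive a closed-form bound $lb^c$, and use $\pi^\epsilon_{GO}$ inside a switching algorithm. However, if $\epsilon(1+\delta_{max})>1$, then $lb^c$ is exponentially small in the initial distance, however long the deadline. The recursive bound of Lin et al. (2023) is sharper, but it is computed for one product at a time and does not say how the deadline scales. These works also do not determine which automata have a $\delta_{max}$ independent of the map.

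We address both points. Our main result raises the tolerable slip rate from $1/(1+\delta_{max})$ to $1/2$ for all finite-state tasks with finite $\delta_{max}$ in undirected workspaces. Correcting errors by a biased walk backwards is a classical idea (Schulman, 1992; Feige et al., 1994). The difficulty here is that walking back does not rewind the automaton, and we handle it by finding a gap among the distances attainable at one cell. Our results on map-independence are related to bounded repair of regular languages (Benedikt et al., 2013) and use the limitedness problem for distance automata (Hashiguchi, 1982; Barceló et al., 2019). Our slowly growing examples use nested blocks, in the spirit of the polynomial growth hierarchy of Simon (1990).

## 2 Preliminaries: Automata and Workspaces

**Definition 1 (Finite State Automaton).** An FSA $\mathcal A$ has a finite state set $Q$, an initial state $q_{init}$, a total deterministic transition function on the alphabet $2^{AP}$, and an absorbing set $F$ of accepting states. We write $q\cdot x$ for the state reached from $q$ on the word $x$.

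**Definition 2 (Workspace MDP).** A *workspace* is a finite undirected graph whose vertices, called cells, have labels $l(s)\in2^{AP}$. Let $N[s]$ consist of $s$ and its neighbors. A Markov decision process (MDP) on the cells is an *$\epsilon$-workspace MDP* if

- every feasible transition from $s$ ends in $N[s]$, and
- for each $s'\in N[s]$, a known action leads from $s$ to $s'$ with probability at least $1-\epsilon$.

Any other outcome of that action is a *slip*. Grid worlds with blocked cells and a Stay action are examples. Throughout, a walk may stay in place.

The product has initial states $(s,q_{init}\cdot l(s))$ and transitions $(s,q)\to(s',q\cdot l(s'))$ for $s'\in N[s]$. Let $D(p)$ be the least number of transitions from $p$ to an accepting state. This is the distance-to-$F_P$ of Lin et al. (2024). The stationary policy $\pi^\epsilon_{GO}$ aims at a successor that lowers $D$ by one. We write $d$ for the initial value of $D$, assume $0<d<\infty$, and write $\tau$ for the time of acceptance.

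**Definition 3 (Setback).** Let $p\to p'$ be a transition, where $p$ is reachable from an initial state and $D(p)<\infty$. Its *setback* is $D(p')-D(p)$. Let $\delta_{\mathcal A}(n)$ be the least nonnegative upper bound on the setbacks in workspaces with at most $n$ cells, and let $\delta^*(\mathcal A)=\sup_n\delta_{\mathcal A}(n)$.

## 3 Problem Statement

We adopt the assumption of Lin et al. (2024), restricted to the states that matter.

**Assumption 1.** Every setback in the product is at most $\delta_{max}\in\mathbb Z^+$.

Consider a walk that starts at $d$ and moves by $-1$ with probability $1-\epsilon$ and by $+\delta$ otherwise. Let $W_\delta(d,k)$ be the probability that it reaches $0$ within $k$ steps. The bound $lb^c$ is $W_{\delta_{max}}(d,k)$. If $\epsilon(1+\delta)>1$, then some $\rho<1$ satisfies $(1-\epsilon)/\rho+\epsilon\rho^\delta\le1$. Hence $\rho^{\text{position}}$ is a supermartingale, and

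$$W_\delta(d,k)\le\rho^d\qquad\text{for every }k. \tag{1}$$

**Problem 1.** Suppose that an FSA $\mathcal A$ is given.

- For which $\epsilon$ can some policy achieve $\tau=O(d)$ with high probability, uniformly over the $\epsilon$-workspace MDPs that satisfy Assumption 1?
- Does Assumption 1 hold in all workspaces with one constant, that is, is $\delta^*(\mathcal A)<\infty$?

## 4 Proposed Algorithm

In this section, $0<\epsilon<1/2$.

### 4.1 Limits of the Shortest-Path Policy

We first show that (1) reflects a real weakness of $\pi^\epsilon_{GO}$.

**Theorem 1.** There are an FSA with $\delta^*\le2\lceil1/\epsilon\rceil+2$ and a number $\rho<1$ with the following property. For all $d$ and $k$, some $\epsilon$-workspace MDP has an initial state at distance $d$ from which $\Pr(\tau\le k;\pi^\epsilon_{GO})\le\rho^d$, however ties are broken.

*Proof.* Let $h=\lceil1/\epsilon\rceil$. A label consists of a residue modulo 3 and a goal flag. A step is *forward*, *backward*, or a *stall* if the residue changes by $+1$, $-1$, or $0$, respectively.

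The automaton has modes $0,\dots,h$ and an absorbing mode $\bot$, and it starts in mode $0$. In mode $0$, a stall leads to mode $h$ and other steps keep the mode. In mode $c\ge1$, a backward step leads to $c-1$ and other steps lead to $\bot$. It accepts at a goal cell in mode $0$, or after $2h+2$ consecutive goal labels in any mode.

Let $x$ be the graph distance to the nearest goal cell. Every non-accepting state has $x\le D\le x+2h+1$, so $\delta^*\le2h+2$.

Take a path with more than $d+k+h$ cells and a goal at one end, labeled so that steps toward the goal are forward. Forward moves stall with probability $\epsilon$, and all other moves are deterministic. In mode $0$, the only shortest move is forward. In mode $c\ge1$, retreating $c$ cells gives acceptance in $x+2c$ steps, whereas any walk through $\bot$ needs at least $x+2h+1$. Thus $\pi^\epsilon_{GO}$ retreats $h$ cells after each stall. Observed in mode $0$, the distance $x$ performs the walk in (1) with $\delta=h$, and $\epsilon(1+h)>1$. ∎

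### 4.2 A Retry-based Policy for Constraint Satisfaction

The proposed policy works in rounds, each of which tries to lower $D$. After a slip, it ignores the automaton and walks back to the cell where the round began. Define

$$\lambda=\frac1{2\sqrt{\epsilon(1-\epsilon)}}>1,\qquad \mu=\lambda^{1/(2\delta_{max})},$$

and fix an integer $\Lambda\ge2$ such that

$$\mu^{2-\Lambda}/\epsilon\le(1-1/\mu)/2. \tag{2}$$

> **Algorithm 1: Anchored retries**
>
> Repeat the following round until acceptance.
>
> 1. Let $(s,q)$ be the current state. Call $s$ the *anchor*, and call $D(p)-D(s,q)$ the *height* of a state $p$. End the round as soon as the height is negative.
> 2. Choose the least $b\in\{1,\Lambda,\dots,\Lambda^{|Q|-1}\}$ such that no state $(s,q')$ has height in $[b,\Lambda b)$.
> 3. Follow $\pi^\epsilon_{GO}$ until a slip occurs.
> 4. While away from $s$, aim at a neighbor closer to $s$ in the workspace.
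> 5. If the height is less than $b$, go to line 3. Otherwise, end the round.

Line 2 always finds a value. The $|Q|$ candidate intervals are disjoint, and at most $|Q|-1$ states at the anchor have positive height. The algorithm uses only the workspace, the FSA, $\epsilon$, and $\delta_{max}$.

**Theorem 2.** There is a constant $C=C(\epsilon,\delta_{max},|Q|)$ such that, in every $\epsilon$-workspace MDP satisfying Assumption 1, Algorithm 1 achieves

$$\Pr\big(\tau>C(d+j)\big)\le2^{-j}\qquad\text{for all } j\ge0.$$

*Proof.* Call one execution of lines 3–4 an *attempt*. The bounds for an attempt or a round are conditional on everything that precedes it.

*One attempt.* An attempt starts at a height in $[0,b)$, so at most $b$ steps without a slip make the height negative. Hence the attempt ends the round with probability at least $(1-\epsilon)^b\ge2^{-b}$. Also, line 3 lasts at most $b$ steps and stops within graph distance $b$ of the anchor.

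Let $z=\sqrt{(1-\epsilon)/\epsilon}$, and let $x_i$ be the graph distance to the anchor after $i$ steps of line 4. An intended move lowers $x_i$ by one, and a slip raises it by at most one. Since $(1-\epsilon)/z+\epsilon z=1/\lambda$, the process $\lambda^iz^{x_i}$ is a nonnegative supermartingale until line 4 stops. The duration $t$ of the attempt therefore satisfies

$$E[\lambda^t]\le(\lambda z)^b=(2\epsilon)^{-b}. \tag{3}$$

By Assumption 1, the final height $Y$ of the attempt is at most $b+\delta_{max}t$. Consequently,

$$E\big[\mu^Y\mathbf 1\{Y\ge\Lambda b\}\big]\le\mu^{-\Lambda b}E[\mu^{2Y}]\le\mu^{(2-\Lambda)b}E[\lambda^t]\le\Big(\frac{\mu^{2-\Lambda}}{2\epsilon}\Big)^b. \tag{4}$$

*One round.* Let $Z$ be the final height of the round. Either $Z\le-1$, or the round ends at the anchor with $Z\ge b$. In the second case, the choice of $b$ forces $Z\ge\Lambda b$. The expected number of attempts is at most $2^b$. Summing (4) over the attempts and using (2), we get

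$$E[\mu^Z]\le\frac1\mu+\Big(\frac{\mu^{2-\Lambda}}{\epsilon}\Big)^b\le\frac{1+1/\mu}2=:\beta<1.$$

Each round thus multiplies $\mu^D$ by at most $\beta$ in expectation. The probability that $i$ rounds pass without acceptance is therefore at most $\mu^d\beta^i$.

*Total time.* Let $B=\Lambda^{|Q|-1}$, so that $b\le B$ always. Fix integers $i$ and $a$. If $\tau>k$, then one of three events occurs:

- $i$ rounds pass without acceptance;
- $a$ attempts take place and fewer than $i$ of them end a round;
- the first $a$ attempts (or all, if there are fewer) last more than $k$ steps.

Bounding the last event by (3) and Markov's inequality gives

$$\Pr(\tau>k)\le\mu^d\beta^i+\Pr\big(\mathrm{Bin}(a,2^{-B})<i\big)+\lambda^{-k}(2\epsilon)^{-Ba}.$$

Take $i=C_1\lceil d+j\rceil$, $a=2^{B+1}i$, and $k=C(d+j)$. The middle term is at most $e^{-i/4}$ by Chernoff's bound. Choosing first the integer $C_1$ and then $C$ large enough makes each term at most $2^{-j}/3$. ∎

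**Corollary 2.1.** Let $Pr_{des}<1$. If the episode length satisfies $T\ge C\big(d+\log_2\frac1{1-Pr_{des}}\big)$, then Algorithm 1 satisfies the constraint with probability at least $Pr_{des}$. If $\delta^*(\mathcal A)<\infty$, one constant $C$ serves all workspaces.

*Proof.* Set $j=\log_2\frac1{1-Pr_{des}}$ in Theorem 2. For the second claim, take $\delta_{max}=\max(1,\delta^*)$. ∎

Algorithm 1 restarts in each episode, so its outcomes from a given initial state are independent Bernoulli trials with a common mean. It can therefore replace $\pi^\epsilon_{GO}$ in the switching algorithm of Lin et al. (2024).

### 4.3 A Closed-Form Bound for Hold Formulas

The constant in Theorem 2 is doubly exponential in $|Q|$. For a common fragment of Time Window Temporal Logic (Vasile et al., 2017), $\pi^\epsilon_{GO}$ itself reaches the threshold $1/2$, with the best leading constant.

A *hold formula* is built from holds $[H^ra]^{[0,\infty)}$ by $\wedge$, $\vee$, and concatenation, where $a$ is a literal or "true". The windows are fully relaxed, and only the overall deadline $k$ is imposed.

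A word satisfies the formula if it has a *witness*. A witness selects the whole formula, both operands of each selected conjunction or concatenation, and one operand of each selected disjunction. It assigns to each selected hold $H^ra$ an interval of $r+1$ positions at which $a$ is true. In a concatenation, the intervals of the left operand must end before those of the right operand begin.

**Theorem 3.** Let $\mathcal A$ recognize a hold formula with $m$ holds, each of duration $r\le h$, where $h\ge1$. Then $\delta^*(\mathcal A)\le h$. Moreover, in every $\epsilon$-workspace MDP and for every integer $j\ge0$,

$$\Pr(\tau\le k;\pi^\epsilon_{GO})\ \ge\ W_1\big(d+(h-1)j,\,k\big)-\Pr\big(\mathrm{Bin}(m+j,(1-\epsilon)^h)<m\big). \tag{5}$$

*Proof.* Evaluate the formula greedily. The whole formula is enabled at the start. Each operand is enabled with its parent, except that the right operand of a concatenation is enabled just after the left one completes. A hold completes at the end of its first interval within its enabled period. A conjunction completes when both operands have, a disjunction when one has, and a concatenation when its right operand has.

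Earlier enabling never delays completion. By induction, the formula completes exactly when the word first satisfies it, and the intervals of the completed holds contain a witness.

Let $o=o_1\dots o_t$ be the labels seen so far, and let $p$ be the current state, with $0<D(p)<\infty$. Let $w$ be the labels of the slip-free run of $\pi^\epsilon_{GO}$ from $p$, and take a greedy witness for $ow$. Suppose that the agent moves instead to a cell labeled $\sigma$. It can step back, stay $h-1$ times, and resume, producing $o\,\sigma\,(o_t)^h\,w$.

Shift every interval ending after $t$ by $h+1$ positions. Such an interval contains at most $h$ positions of $o$, and if it contains any, then $o_t$ satisfies its literal. The result is therefore a witness, and the setback is at most $h$.

Call time $t$ *critical* if a hold completes within the first $h$ letters of $w$. At other times, no interval contains both $t$ and $t+1$. Then $o\,\sigma\,o_t\,w$ has a witness, and the setback is at most one.

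Let $J$ count the slips at critical times. Start a trial at each critical time that is not already inside a trial, and end it at the next slip (a failure) or completion without a slip (a success). Each trial succeeds with conditional probability at least $(1-\epsilon)^h$. No trial follows the $m$-th success, and every critical slip ends a failed trial. Hence $\Pr(J>j)$ is at most the last term of (5).

Finally, couple the run with independent variables $\xi_i$ that equal $+1$ with probability $\epsilon$ and $-1$ otherwise, so that $\xi_i=+1$ at every slip. Until acceptance, the distance after $t$ steps is at most $d+(h-1)J+\sum_{i\le t}\xi_i$. This proves (5). ∎

**Corollary 3.1.** For a fixed hold formula, $\epsilon$, and $Pr_{des}<1$, the deadline $d/(1-2\epsilon)+O(\sqrt d)$ suffices in every workspace.

*Proof.* Choose $j$ so that the last term of (5) is at most $(1-Pr_{des})/2$, and apply Hoeffding's inequality to $W_1$. ∎

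### 4.4 Verifying the Assumption for All Workspaces

For general automata, the condition in Corollary 2.1 can be checked before any map is known.

**Theorem 4.** Given the transition table of an FSA $\mathcal A$, deciding whether $\delta^*(\mathcal A)<\infty$ is PSPACE-complete.

*Proof.* See the appendix. ∎

Testing on maps of moderate size cannot replace this check. Let $\Psi_0(x)=x+1$, and let $\Psi_i(x)$ be the result of applying $\Psi_{i-1}$ to $x$ a total of $x$ times. Thus $\Psi_1(x)=2x$, $\Psi_2(x)=x2^x$, and $\Psi_3$ grows like a tower. Every primitive recursive function is eventually dominated by some $\Psi_i$, so the two parts of the next theorem match.

**Theorem 5.**

(a) If $\delta^*(\mathcal A)=\infty$, then some primitive recursive $g$ satisfies $\delta_{\mathcal A}(g(K))\ge K$ for all $K$.

(b) For every $\ell\ge1$, some FSA has $\delta^*(\mathcal A)=\infty$ and $\delta_{\mathcal A}(n)\le2+\max\{K:\Psi_\ell(K)\le2n\}$ for all $n$.

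*Proof.* See the appendix. ∎

## 5 Case Studies

The following cases are analytical. The first compares the closed forms, and the others show that the hypotheses of Theorem 2 cannot be dropped.

**Case 1.** Take the single hold $H^5A$ in a workspace with one cell labeled $A$, so that $\delta_{max}=5$. Let $\epsilon=0.2$ and $d=40$. Inequality (1) holds with $\rho=0.93$, so $lb^c<0.06$ for every deadline. With $j=9$ and $k=200$, bound (5) and Hoeffding's inequality give at least $1-e^{-4.84}-(1-0.8^5)^{10}>0.97$.

**Case 2.** Let the task be to reach one end of a long path. Suppose that each move is replaced, with probability $\epsilon\le1/2$, by a step away from the goal. For every policy and $(1-2\epsilon)k\le d$, Hoeffding's maximal inequality gives

$$\Pr(\tau\le k)\le\exp\big(-(d-(1-2\epsilon)k)^2/(2k)\big).$$

Thus the leading term of Corollary 3.1 is optimal, and no linear deadline works at $\epsilon=1/2$.

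**Case 3.** Let the task be to reach the goal without repeating a label in consecutive steps since the last visit to home. Take a path from home to the goal on which adjacent labels differ and each move stalls with probability $\epsilon$. Each departure from home succeeds with probability at most $(1-\epsilon)^{d-1}$, so every policy has $\Pr(\tau\le k)\le k(1-\epsilon)^{d-1}$. Here $|Q|$ is fixed, but the setbacks grow with $d$.

**Case 4.** Take two adjacent cells with different labels, where each move stalls with probability $\epsilon$. Let the automaton count down from $d$ at each change of label and add $\delta$, capped at $d$, at each stall. Assumption 1 holds with $\delta_{max}=\delta$. If $\epsilon(1+\delta)>1$, then applying (1) at each visit to the cap gives $\Pr(\tau\le k)\le k\rho^d$ for every policy. Hence $C$ must depend on $|Q|$. Building this counter into the MDP instead shows that Theorem 2 fails on directed workspaces.

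## 6 Conclusion

In undirected workspaces, a finite bound on the setback of a finite-state task affects the constant in the deadline but does not lower the tolerable slip rate below $1/2$. Shortest paths reach this threshold for hold formulas, and anchored retries reach it in general. Whether one setback bound serves all workspaces is PSPACE-complete. The general constant is too large for direct use, and we do not know whether its doubly exponential dependence on $|Q|$ is necessary.

## Appendix

We use three published results.

**(R1)** Universality of nondeterministic two-way automata is in PSPACE (Vardi, 1989). If the transitions have costs in $\{0,1\}$, it is also decidable in PSPACE whether the least cost of an accepting run is bounded over all accepted words (Barceló et al., 2019, Section 5).

**(R2)** An *inverse automaton* is a partial deterministic automaton over $\Gamma\cup\Gamma^{-1}$ in which $q\cdot a=q'$ exactly when $q'\cdot a^{-1}=q$. Deciding whether given inverse automata accept a common word is PSPACE-complete (Birget et al., 2000).

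**(R3)** Fix a dimension and a finite set of types. Consider a sequence of typed vectors $v_0,v_1,\dots$, where $v_t$ has entries in $\{0,\dots,K+t\}$ and no $t<t'$ have equal types and $v_t\le v_{t'}$. Its length is bounded by a primitive recursive function of $K$ (Figueira et al., 2011).

### Reduction to forks

A *fork* $X=(u,\sigma,w)$, with $u$ nonempty, is a path labeled $uw$ with an extra cell labeled $\sigma$ attached to the last cell of $u$. It is *complete* if $\mathcal A$ accepts $uw$. Its *start* is the extra cell with automaton state $q_{init}\cdot u\sigma$.

A *recovery* is a walk from the start that ends in an accepting state. Its *excess* is its length minus the number of distinct cells of $w$ that it visits. With $\min\emptyset=\infty$, define:

- $S(X)$, the least length of a recovery, minus $|w|$;
- $E(X)$, the least excess of a recovery;
- $f(X)$, the least excess of a recovery that visits all of $w$.

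These coincide when $w$ is empty. If $Xc$ denotes $X$ with the letter $c$ appended to $w$, then

$$S(Xc)=\min\{S(X)-1,f(Xc)\},\qquad E(Xc)=\min\{E(X),f(Xc)\}. \tag{6}$$

**Lemma 1.** Every complete fork $X$, viewed as a workspace, has a setback of at least $S(X)$. Every setback in any workspace is at most $S(X)$ for some complete fork $X$.

*Proof.* After walking along $u$, the agent has $D\le|w|$. Stepping to the extra cell gives $D=S(X)+|w|$.

Conversely, given $p\to p'$, let $u$ label a walk from an initial state to $p$. Let $w$ label a shortest accepting continuation from $p$, and let $\sigma$ label the cell of $p'$. Every walk in this fork maps to a walk with the same labels in the workspace. Hence $D(p')\le S(X)+D(p)$. ∎

Clearly $S\le E$. The two can be far apart, since a recovery may finish long before the end of $w$. We show that they are nevertheless bounded together.

The *type* of $X$ consists of the last letter of $uw$ and the state $q_{init}\cdot uw$. Let $e$ be the last cell of the path. Let $v(X)$ be the vector over $\mathbb N\cup\{\infty\}$ that lists:

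- the distances from each $(e,q)$ to each $(e,q')$ and to acceptance;
- the distances from the start to each $(e,q)$, minus $|w|$;
- the number $f(X)$.

Cut a walk in $Xc$ at its visits to the new cell. This shows that $v(Xc)=\Phi(v(X))$, where $\Phi$ depends only on $c$ and the type of $X$. Each entry of $\Phi$ is a minimum of sums of entries and nonnegative constants. For walks from the start, the first step into the new cell offsets the increase of $|w|$. Therefore $\Phi$ is monotone and, entrywise,

$$v'\ge\min(v,K)\ \Longrightarrow\ \Phi(v')\ge\min(\Phi(v),K). \tag{7}$$

**Lemma 2.** $\delta^*(\mathcal A)<\infty$ if and only if $E$ has a finite bound on complete forks.

*Proof.* One direction follows from Lemma 1 and $S\le E$. For the other, call a typed vector $v$ *attainable* if, for every $K$, some fork $Z$ of that type has $S(Z)\ge K$ and $v(Z)\ge\min(v,K)$. Within a type, attainable vectors are closed downward and under nondecreasing limits.

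We claim that, for some $M$, every fork with $E(X)\ge M$ has an attainable vector. Otherwise, choose for each $M$ a counterexample $X_M$ with shortest $w$. By Dickson's lemma, one of the following holds along a subsequence.

**Case 1:** Every $w$ is empty, the types agree, and $v(X_M)$ is nondecreasing. Then $S(X_M)=E(X_M)\to\infty$. The later terms show that the first vector is attainable, a contradiction.

**Case 2:** $X_M=Y_Mc$ for a fixed $c$, the $Y_M$ have one type, and $v(Y_M)$ is nondecreasing with limit $v^*$. Each $v(Y_M)$ is attainable by (6) and minimality, so $v^*$ is attainable. The $f$-entry of $\Phi(v^*)$ is at least $f(X_M)\ge M$ along the subsequence, so it is infinite.

Given $K$, take $Z$ of the type of the $Y_M$ with $S(Z)\ge K+1$ and $v(Z)\ge\min(v^*,K+1)$. By (7), $v(Zc)\ge\min(\Phi(v^*),K+1)$, and then $S(Zc)\ge K$ by (6). Thus $\Phi(v^*)$ is attainable, and so is $v(X_M)\le\Phi(v^*)$, a contradiction.

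This proves the claim. If $E$ has no finite bound, some complete fork has $E\ge M$. Forks of its type are complete, and by the claim they have arbitrarily large $S$. Lemma 1 gives $\delta^*=\infty$. ∎

### Automata with two modes

Both constructions below remember the previous label, so they can react to steps. The first step fixes a permanent mode, which is *hard* if the first two labels are equal and *easy* otherwise. That step is then processed in the chosen mode. The modes differ only in that easy mode accepts on every step into a goal cell. Unused letters of $2^{AP}$ are treated as blank.

Let $D_e\le D_h$ be the distances from a starting cell when the mode is preset to easy or hard. Suppose that no step raises $D$ by more than $c$ when the mode is preset. The actual initial state has $D\ge D_e$, and its successors have $D\le D_h+c$. Therefore

$$\text{every setback is at most } c+\max(D_h-D_e), \tag{8}$$

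where the maximum is over starting cells with $D_e<\infty$.

### Proof of Theorem 4

*Membership.* Let $b$ count the steps of a recovery that are not rightward moves along the path. First visits to cells of $w$ are rightward moves. The number of other rightward moves is at most the number of leftward moves. Hence the excess lies between $b$ and $2b$.

Encode a fork as $uw$ with the last letter of $u$ marked by $\sigma$. A two-way automaton of polynomial size checks, at no cost, whether its input encodes a complete fork, and accepts if it does not. Otherwise it moves to the start at no cost and guesses a recovery, paying for the $b$ steps above. By Lemma 2, $\delta^*<\infty$ exactly when this automaton is universal and has bounded cost. Now apply (R1).

*Hardness.* Take inverse automata $M_1,\dots,M_m$ as in (R2), with $m\ge2$. Use the labels blank, home, goal, and $a^-,a^+$ for $a\in\Gamma$. The step $a^-\to a^+$ spells $a$, its reverse spells $a^{-1}$, and other steps spell nothing.

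The FSA accepts at once if the first label is not home. Otherwise it runs one automaton $M_j$, initially $M_1$, on the spelled letters, under these rules.

- It accepts if a transition of $M_j$ is undefined, or if the agent enters a home cell while $M_j$ is not in its initial state.
- A step from home to home replaces $j$ cyclically by $j+1$ and starts that automaton afresh.
- In hard mode, a step into a goal cell accepts if $M_j$ is in a non-accepting state.

This FSA has polynomial size. A non-accepting step is undone by stepping back, followed by $m-2$ stays if it went from home to home. Hence (8) applies with $c=m$.

Suppose that there is no common word, and take a shortest easy accepting walk. If it does not also accept in hard mode, it ends at a goal cell. Some $M_j$ rejects the word spelled since its last visit to home. Fewer than $m$ stays at that visit select this $M_j$ and make the walk accept in hard mode. Hence $\delta^*\le2m$.

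Suppose instead that $x$ is a common word. Take a path from home to goal that spells $x$, with blanks around each pair of letter cells. The initial distance from home is finite, and an initial stay selects hard mode. From then on, the current $M_j$ is always in the state reached on the prefix of $x$ to the left of the agent. No accepting rule ever applies, so the setback is infinite. Since PSPACE is closed under complement, hardness follows. ∎

### Proof of Theorem 5(a)

By Lemma 1, there is a complete fork $X$ with $S(X)\ge K$. Choose one with shortest $w$. Let $X_t$ be $X$ without the last $t$ letters of $w$, and let $v_t=\min(v(X_t),K+t)$. By (6), $f(X_t)\ge S(X_t)\ge K+t$.

Suppose that $t<t'$ have equal types and $v_t\le v_{t'}$. Append the last $t$ letters of $w$ to $X_{t'}$. By (7), the value of $f$ is at least $K+i$ when $i<t$ letters remain to be appended. By (6), the result is a shorter complete fork with $S\ge K$, which is impossible. Thus (R3) bounds $|w|$ by a primitive recursive function of $K$.

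A recovery shorter than $K+|w|$ can visit only the last $K+|w|+1$ cells of $u$. Replace the earlier part of $u$ by a word of length less than $|Q|$ that leads to the same state. This keeps $S\ge K$ and leaves at most $|Q|+K+2|w|+1$ cells. Lemma 1 completes the proof. ∎

### Proof of Theorem 5(b)

Use the labels blank, goal, and $i^-,i^+$ for $1\le i\le\ell$. The step $i^-\to i^+$ is a *forward crossing* of rank $i$, and its reverse is a *backward crossing*. A step between equal non-blank labels is a *wait*. The FSA has counters $c_1,\dots,c_\ell\in\{0,1,2,3\}$, initially zero.

- A forward crossing of rank $r$ accepts if $c_i\le2$ for some $i<r$. Otherwise it sets $c_i=0$ for $i<r$ and $c_r\leftarrow\min(c_r+1,3)$.
- A backward crossing of rank $r$ sets $c_i=3$ for $i<r$ and $c_r\leftarrow\max(c_r-1,0)$.
- A wait changes every counter equal to $1$ to $0$.
- In hard mode, a step into a goal cell accepts if $c_\ell\le2$.

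The rules are monotone, so lowering counters never increases $D$. After a non-accepting step, let the agent step back, and also wait once if the step was a backward crossing. It either accepts or returns with no counter larger than before. Hence (8) applies with $c=2$.

*Upper bound.* Let $K=D_h-D_e>0$, and let $\omega$ be a shortest easy accepting walk. It does not accept through a crossing, since then $K=0$. So it is a shortest walk ending with a step into a goal cell, and $|\omega|\le n$.

For $0\le i<\ell$, an *$i$-block* of $\omega$ is opened and closed by two forward crossings of rank greater than $i$, with no crossing of rank greater than $i$ between them. The only $\ell$-block is $\omega$ itself, opened at time zero and closed by its last step. For a block, let $t^-$ and $t^+$ count the steps of $\omega$ after its opening and its closing, respectively.

Fix an $i$-block with $i\ge1$. Let $m$ count the $(i-1)$-blocks inside it that are opened and closed by crossings of rank exactly $i$. Insert a wait after the opening of each. Unless the walk has already accepted, $c_i=0$ before every forward crossing of rank $i$ in the block, and $c_i\le1$ throughout. The closing step then accepts in hard mode. Hence $D_h\le|\omega|-t^++m$, that is, $m\ge t^++K$.

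We claim that every $i$-block satisfies $t^-+K\ge\Psi_i(t^++K)$. For $i=0$, this holds because $t^-\ge t^++1$. For $i\ge1$, apply the claim to the $m\ge t^++K$ inner blocks, from the last to the first. Applied to $\omega$, these facts give $K\le n$ and $\Psi_\ell(K)\le|\omega|+K\le2n$. The stated bound follows from (8).

*Unboundedness.* Let $R_0(x)$ consist of $x$ blanks. Build the *room* $R_i(x)$ from right to left out of $x+4$ subrooms separated by $x+3$ gates $i^-i^+$. A subroom with $y$ cells of $R_i(x)$ to its right is $R_{i-1}(x+y)$.

Consider the path labeled $1^+\,R_\ell(K+1)\,\text{goal}$, and let $L$ be its number of edges. Every level-$i$ room with $t$ cells of the path to its right equals $R_i(K+t)$. The initial distance from the left end is at most $L$, and an initial stay selects hard mode. It suffices to show that every accepting walk then needs at least $L+K$ steps.

Such a walk first accepts through some $c_i\le2$, just to the right of a room $R_i(K+t)$. It has made at least $L-t$ rightward moves, so we need to find $K+t$ other steps. Consider its final part, since the previous crossing of rank greater than $i$, or since the beginning if there is none.

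If two consecutive rank-$i$ crossings in this part are both backward, the agent has walked left through a subroom. That subroom has at least $K+t$ cells, and we are done.

Otherwise, $c_i$ never equals $3$ in this part. Indeed, from $3$ a backward crossing gives $2$, waits leave $2$ unchanged, and the next rank-$i$ crossing restores $3$. The last rank-$i$ crossing, if any, is forward, so the walk would end with $c_i=3$.

Since entry from the right sets $c_i=3$, the part begins to the left of the room, with $c_i=0$. Each forward crossing of rank $i$ adds one to $c_i$, and each backward crossing or wait subtracts at most one. The net number of forward crossings is $K+t+3$, and $c_i\le2$ at the end. There are therefore more than $K+t$ waits. On this path every wait is a stay, which supplies the required steps. Hence $\delta^*\ge K$ for every $K$. ∎
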